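\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mZ}{\mathbb{Z}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Do}{do}
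\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}

\title{The Exact Price of Sparse Action Dependency Graphs\\ in Coordinated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Letting each agent observe the actions of a few others can remove the poor local optima of cooperative multi-agent reinforcement learning (MARL). However, the known guarantees require the number of observed agents to grow with the network, even on a grid. In this work, we determine what is lost when every agent observes at most $k$ others. For a weighted coordination graph, let $\tau_k$ be the least weight of edges whose deletion leaves treewidth at most $k$. We prove that, under the best choice of action dependency graph (ADG) and of the edges kept in the critic, the worst-case loss per step of a locally optimal policy is exactly $\tau_k$. This holds for every graph, every weighting and every $k$. A policy iteration algorithm attains this loss with tables of size $A^{k+1}$, where $A$ is the number of actions per agent. We then show that two broad families of algorithms do no better at any cost exponent below $k+2$, as $A$ grows. The first consists of policies computed by circuits that treat action names symmetrically, including fully auto-regressive ones. The second consists of all monotone computations of the optimal value. None of the lower bounds uses a complexity assumption.
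\end{abstract}

\section{Introduction}

A team of $n$ agents with $A$ actions each has $A^n$ joint actions, so a scalable method for cooperative multi-agent reinforcement learning (MARL) must limit how much the agents coordinate. Independent policies are cheap, but they can stop at a poor Nash equilibrium. Auto-regressive policies, in which an agent sees all earlier actions, avoid such equilibria at a cost exponential in $n$ \cite{bertsekas,chen,fu}.

Ding, Tang and Jing \cite{ding} interpolate between the two. They record which agent observes which in an action dependency graph (ADG). They prove that all locally optimal policies are globally optimal when the ADG is suitably matched to the coordination graph (CG) of the problem. The smallest in-degree that their condition allows is the pathwidth of the CG. This is $\sqrt n$ on a square road grid and linear in $n$ on an expander. A policy table is exponential in the in-degree, so on large networks the condition is usually out of reach.

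In practice the in-degree is a budget. This raises the question that we study: how close to global optimality can a team come with in-degree $k$, and can another method of the same cost come closer? One simple approach is to ignore a light set of interactions so that the remaining ones have treewidth at most $k$. It seems wasteful, since an ADG can contain every edge of a CG of huge treewidth, and a single deviation can cascade through the whole team. We show that its worst-case guarantee is nevertheless the best possible on every network.

Write $\tau_k$ for the least weight that must be ignored. Our contributions are the following.
(i). We prove that the price of in-degree $k$ is exactly $\tau_k$ (Theorem~\ref{thm:price}). One game is hard for all ADGs at once, and on networks of bounded degree its action sets do not grow with $n$. If the critic must keep every edge, as in \cite{ding}, we determine the price up to a factor independent of the network. This identifies all classes of CGs on which bounded in-degree guarantees near-optimality (Theorem~\ref{thm:full}).
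(ii). We give a policy iteration algorithm whose loss approaches this guarantee geometrically (Theorem~\ref{thm:conv}).
(iii). We prove that symmetric policy computations and monotone value computations need size $A^{k+2}$, up to logarithmic factors, to improve on $\tau_k$ by any fixed amount (Theorems~\ref{thm:sym} and~\ref{thm:mono}). Sparse ADGs therefore give the optimal trade-off between cost exponent and loss in both families.

\section{Related Work}

{\bfseries Action-dependent policy.}
Guarantees of global optimality are known for dense ADGs \cite{bertsekas,chen} and under the condition of \cite{ding}. The backward induction behind them also appears in the theory of soluble influence diagrams \cite{lauritzen}. Recent work learns the dependencies from data \cite{gupta}. These results do not bound the loss of an ADG that is too sparse for its CG. Our lower bound uses symmetric equilibria \cite{nash}, together with the observation that agents without a shared convention cannot break a symmetry in the same way \cite{crawford,hu}.

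{\bfseries Coordination graph.}
CG methods \cite{guestrin,bohmer} select actions by variable elimination \cite{bertele} or Max-Plus. Deleting edges to make this tractable is an established idea. Bounded Max-Sum keeps a maximum spanning tree \cite{rogers}, other methods learn a tractable graph \cite{yang}, and Baker's technique handles planar graphs \cite{baker}. Romero, Wrochna and \v{Z}ivn\'y \cite{rwz} obtain approximation schemes on all fractionally treewidth-fragile classes, a notion due to Dvo\v{r}\'ak \cite{dvorak}, and raise the possibility that their condition captures all tractable cases. Our upper bound $\tau_k$ follows this line of work. The main novelty here is the matching lower bounds, for each individual graph and each budget.

{\bfseries Lower bounds.}
Exact optimization is hard on recursively enumerable classes of unbounded treewidth unless $\mathrm{FPT}=\mathrm{W}[1]$ \cite{grohe}. Marx's bound on the exponent \cite{marx} assumes the Exponential Time Hypothesis, which recent preprints report to be false (see \cite{molter}). Without assumptions, treewidth determines the monotone arithmetic complexity of homomorphism polynomials \cite{komarath}. Inapproximability is known for particular problems, both for max-plus circuits \cite{jukna} and for symmetric computation \cite{ad}. We use several tools from this literature: parity systems on graphs of large treewidth \cite{cfi,abd}, supports of symmetric circuits \cite{anderson,dw}, and Razborov's approximation method \cite{razborov,alon}. That method was extended to real circuits in \cite{pudlak}, and \cite{ggks} derives monotone lower bounds from local consistency in general. To these tools we add a conjunction of all obstructions in a network, which turns infeasibility into a loss of exactly $\tau_k$.

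\section{Preliminary}

We consider a cooperative Markov game with agents $\cN=\{1,\dots,n\}$, finite state set $\cS$, finite joint action set $\cA=\prod_i\cA_i$, transition kernel $P$, common reward $r$ and discount $\gamma\in[0,1)$. A stationary policy $\pi$ has value functions $V^\pi$ and $Q^\pi$. The optimal value $V^*$ is the fixed point of the Bellman operator $T$, and $TV^\pi(s)=\max_aQ^\pi(s,a)$. The loss per step of $\pi$ is
\[
\Loss(\pi)=(1-\gamma)\max_{s\in\cS}\big(V^*(s)-V^\pi(s)\big).
\]

\subsection{Coordination Graph}

\begin{definition}[Weighted Coordination Graph]
Let $G_c=(\cN,\cE_c)$ be an undirected graph with weights $w_e>0$. A \emph{$(G_c,w)$-game} is a Markov game together with, for each policy $\pi$, a decomposition
\begin{equation}\label{eq:cg}
Q^\pi(s,a)=\sum_{i\in\cN}Q^\pi_i(s,a_i)+\sum_{ij\in\cE_c}Q^\pi_{ij}(s,a_i,a_j),\qquad 0\le Q^\pi_{ij}\le w_{ij}.
\end{equation}
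\end{definition}

This is the assumption of the convergence theorem in \cite{ding}, with $w_e$ bounding the range of the term on $e$. We write $w(F)$ for the weight of an edge set $F$, and $W=w(\cE_c)$. A \emph{polymatrix game} has one state and reward $r(a)=\sum_{ij}r_{ij}(a_i,a_j)$, where $0\le r_{ij}\le w_{ij}$. Then $Q^\pi_{ij}=r_{ij}$, the terms $Q_i^\pi$ are constants, and $\Loss(\pi)=\opt(r)-\mE_\pi r$ with $\opt(r)=\max_ar(a)$.

We identify an edge set $H$ with the graph $(\cN,H)$. Let $B_H(i)$ be the set of agents $j<i$ joined to $i$ by a path in $H$ whose interior vertices all exceed $i$. The \emph{treewidth} $\tw(H)$ is the minimum of $\max_i|B_H(i)|$ over all indexings of the agents.

\begin{definition}[Deletion Cost]
For an integer $k\ge0$,
\[
\tau_k=\min\{\,w(\cE_c\setminus H):H\subseteq\cE_c,\ \tw(H)\le k\,\}.
\]
\end{definition}

\subsection{Action Dependency Graph}

\begin{definition}[Action Dependency Graph \cite{ding}]
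An ADG is a directed acyclic graph $G_d$ on $\cN$. Let $N_d(i)$ be the set of in-neighbors of $i$, and let $N_d[i]=N_d(i)\cup\{i\}$. A policy with ADG $G_d$ has the form $\pi(a|s)=\prod_i\pi_i(a_i|s,a_{N_d(i)})$. The \emph{in-degree} of $G_d$ is $\max_i|N_d(i)|$.
\end{definition}

A value $c$ of $a_{N_d(i)}$ is a \emph{context} of agent $i$. We write $\mE_\pi[\,\cdot\mid\Do(a_X=x)]$ for the expectation when the agents in $X$ are made to play $x$ and all other agents follow their policies.

\section{ADG with Tight Loss Guarantee}

A designer chooses an ADG and may also leave some edges out of the critic, as sparse CG methods do. For $H\subseteq\cE_c$, let $Q^\pi_H$ be the right side of \eqref{eq:cg} with the second sum restricted to $H$. We call $(G_d,H)$ a \emph{design}. No relation between $G_d$ and $H$ is assumed.

\begin{definition}
A policy $\pi$ with ADG $G_d$ is \emph{locally optimal} for $(G_d,H)$ if, for every agent $i$, state $s$ and context $c$, the distribution $\pi_i(\cdot|s,c)$ is supported on maximizers of
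\[
b\longmapsto\mE_\pi\big[Q^\pi_H(s,a)\mid\Do(a_{N_d(i)}=c,\ a_i=b)\big].
\]
$\Price(G_d,H)$ is the supremum of $\Loss(\pi)$ over all $(G_c,w)$-games and all their locally optimal policies $\pi$.
\end{definition}

For $H=\cE_c$ this is the $G_d$-local optimality of \cite{ding}.

\subsection{A Matching Game}

Take the CG with edges $13$ and $23$, and let agent $3$ observe agents $1$ and $2$, who observe nobody. Each agent picks one of $M$ keys, and an edge pays $1$ when its two keys match. Suppose that agents $1$ and $2$ pick uniformly and agent $3$ copies agent $1$. This policy is locally optimal and loses $1-1/M$. Agent $3$ can choose which edge to give up, but it cannot save both.

A large network contains many such obstructions, along paths that may be long and overlapping. Adding up one matching game per obstruction would divide the weight of each edge among them. Instead, we give every connected set of agents its own key, and let an edge pay only when \emph{all} keys shared by its endpoints match. The unpaid edges must then meet every obstruction. We show that this forces the paid edges to have treewidth at most the in-degree.

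\subsection{Loss Guarantee}

\begin{theorem}[Price of Sparsity, proof in Appendix~\ref{app:price}]\label{thm:price}
For every weighted CG and every $k\ge0$,
\[
\min\{\Price(G_d,H):G_d\text{ has in-degree at most }k,\ H\subseteq\cE_c\}=\tau_k.
\]
Moreover, for every $\varepsilon>0$ there is a single polymatrix game in which every design of in-degree at most $k$ has a locally optimal policy with loss at least $\tau_k-\varepsilon n$. If $G_c$ has maximum degree $D$ and all weights are at most $1$, the number of actions per agent in this game is bounded in terms of $D$, $k$ and $\varepsilon$ only.
\end{theorem}

Since one game defeats all designs, it does not help to choose the ADG after seeing the payoffs.

With the full critic the upper bound needs more care. Different agents can hold different beliefs about an action that they do not observe, and their errors could accumulate along the ADG. We show that each edge is charged only a bounded number of times.

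\begin{theorem}[Full Critic, proof in Appendix~\ref{app:price}]\label{thm:full}
Let $p_k$ be the minimum of $\Price(G_d,\cE_c)$ over ADGs of in-degree at most $k$. Then
\[
\tau_k\le p_k\le(4k+3)\tau_k.
\]
For every $k$ and $\varepsilon>0$ there is also a $k'$, independent of the network, such that $p_{k'}\le3\tau_k+\varepsilon W$.
\end{theorem}

\begin{remark}
Consider a class of CGs with arbitrary weights. By Theorem~\ref{thm:full}, $p_k/W\to0$ uniformly on the class as $k\to\infty$ if and only if $\tau_k/W\to0$ uniformly. The latter is the weighted edge form of fractional treewidth-fragility \cite{dvorak,rwz}. This property is thus necessary and sufficient for bounded in-degree to make all local optima of \cite{ding} nearly optimal.
\end{remark}

The same quantity limits agents that are trained separately, however much they compute. Fix an ADG. A \emph{solver} is a possibly randomized map from the tables of a polymatrix game to a policy with this ADG. It is \emph{label-free} if renaming the actions renames its output distribution accordingly. In \emph{independent training}, each agent takes its individual policy from its own independent run of the solver.

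\begin{corollary}[Independent Training, proof in Appendix~\ref{app:price}]\label{cor:cross}
The minimum, over ADGs of in-degree at most $k$ and label-free solvers, of the worst-case expected loss under independent training is $\tau_k$.
\end{corollary}

\subsection{The Price on Common Networks}

\begin{proposition}[Proof in Appendix~\ref{app:examples}]\label{prop:examples}
Let all weights equal $1$ and let $1\le k<n$.
\begin{enumerate}
\item[(i)] On the complete graph, $\tau_k=\binom{n-k}{2}$.
\item[(ii)] On the square grid, $n/(16k)-2\sqrt n\le\tau_k\le n/k$.
\item[(iii)] On connected $D$-regular graphs whose girth tends to infinity, $\tau_k=(D/2-1+o(1))n$ for fixed $D$ and $k$.
\end{enumerate}
\end{proposition}

On a large road grid, in-degree $\Theta(1/\varepsilon)$ is therefore necessary and sufficient for a loss of $\varepsilon$ per agent. On a regular network of large girth, no bounded in-degree improves asymptotically on a spanning tree.

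\section{Truncated Action-Dependent Policy Iteration}\label{sec:pi}

Fix $H\subseteq\cE_c$ with $\tw(H)\le k$, and index the agents so that $|B_H(i)|\le k$ for all $i$. The \emph{elimination ADG} of $H$ has $N_d(i)=B_H(i)$. Call $j$ a \emph{child} of $i$ if $i=\max B_H(j)$. In that case $N_d(j)\subseteq N_d[i]$, because every other member of $B_H(j)$ reaches $i$ through vertices that are at least $j$.

Algorithm~\ref{alg:pi} runs variable elimination on $Q_H^\pi$. It accepts the result only in states where the full critic confirms an improvement.

\begin{algorithm}[ht]
\caption{Truncated Action-Dependent Policy Iteration}\label{alg:pi}
\begin{algorithmic}
\STATE Choose a deterministic policy $\pi^0$ with the elimination ADG of $H$
\FOR{$t=0,1,\dots$}
\STATE Evaluate $\pi=\pi^t$ to obtain $V^\pi$ and the terms in \eqref{eq:cg}
\FOR{each state $s$}
\FOR{$i=n,\dots,1$ and each context $c$ of $i$}
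\STATE $m_i(c)\leftarrow\max_b\big[Q^\pi_i(s,b)+\sum_{u<i,\,ui\in H}Q^\pi_{ui}(s,c_u,b)+\sum_{j\text{ child of }i}m_j((c,b)_{N_d(j)})\big]$
\STATE Let $\hat\pi_i(s,c)$ be any maximizer
\ENDFOR
\STATE At $s$, let $\pi^{t+1}$ use $\hat\pi$ if $Q^\pi(s,\hat\pi(s))>V^\pi(s)$, and $\pi^t$ otherwise
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm~\ref{alg:pi}, proof in Appendix~\ref{app:conv}]\label{thm:conv}
For every $(G_c,w)$-game and every $t$,
\[
\Loss(\pi^t)\le w(\cE_c\setminus H)+\gamma^t\Loss(\pi^0).
\]
With at most $A$ actions per agent, the tables $m_i$ take $O(n(k+1)A^{k+1})$ operations per state and iteration.
\end{theorem}

\begin{remark}
The best $H$ gives $w(\cE_c\setminus H)=\tau_k$. It depends only on the weighted CG, and for $k=1$ it is a maximum spanning forest. We do not claim that it can be found efficiently for general $k$.
\end{remark}

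\section{Limits of Other Algorithms}

We now drop the restriction to sparse ADGs. In this section the weighted CG is fixed, each agent has $A$ actions, and the input is the list of payoff entries of a polymatrix game. Implicit constants may depend on $G_c$ and $k$.

\subsection{Policy-Based Methods}

Let $\Omega=\cN\times\{1,\dots,A\}$ be the set of individual actions. The group $\Gamma=\Sym(A)^n$ renames the actions of each agent.

\begin{definition}[Symmetric Sampler]
Consider an acyclic circuit with labeled wires. It has one input gate for each payoff entry. For each $\omega\in\Omega$ it also has an input gate, called the \emph{mark} of $\omega$, and an output gate. Each non-input gate applies an arbitrary function to the multiset of (label, value) pairs on its incoming wires. The circuit is \emph{symmetric} if $\Gamma$ acts on its gates and wires, preserves incidence, labels and gate functions, and acts on inputs and outputs by renaming.

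A \emph{symmetric sampler} with $t$ rounds is a sequence of $t$ symmetric circuits. In each round, the mark of $\omega$ is the set of earlier rounds in which $\omega$ was drawn. The circuit outputs a distribution on $\Omega$, and one element is drawn from it. At the end, each agent plays one of its drawn actions.
\end{definition}

This model includes fully auto-regressive policies computed by permutation-equivariant networks. It also includes Max-Plus with uniform tie-breaking, with or without decimation and restarts. The gates may subtract, compare and normalize.

\begin{theorem}[Symmetric Samplers, proof in Appendix~\ref{app:sym}]\label{thm:sym}
Let $k\ge1$. Some symmetric sampler with $n$ rounds and $O(A^{k+1})$ wires loses at most $\tau_k$ on every polymatrix game.

Conversely, there is a $q=q(G_c,k)$ such that the following holds for every multiple $A\ge4(k+2)$ of $q$. If every $\Gamma$-orbit of wires in a $t$-round symmetric sampler has fewer than $\binom{A}{k+2}$ elements, then on some polymatrix game its expected loss is at least $(1-qt/A)\tau_k$.
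\end{theorem}

The hypothesis holds whenever each circuit has fewer than $\binom{A}{k+2}$ wires. As it concerns only orbits, it also allows unlimited depth. For example, no number of Max-Plus iterations with $o(A)$ draws has an asymptotically better guarantee than a maximum spanning forest.

\subsection{Value-Based Methods}

A \emph{monotone circuit} is built from the payoff entries and real constants by gates that apply arbitrary nondecreasing functions $\mathbb R^2\to\mathbb R$. Examples are variable elimination, its softmax variants, and networks with fixed nonnegative weights and nondecreasing activations. No symmetry is required. The circuit has \emph{error} $\lambda$ if its output lies in $[\opt(r)-\lambda,\opt(r)]$ for every polymatrix game $r$.

\begin{theorem}[Monotone Circuits, proof in Appendix~\ref{app:mono}]\label{thm:mono}
Let $k\ge1$. Some monotone circuit with $O(A^{k+1})$ gates has error $\tau_k$. Every monotone circuit with error $\lambda<\tau_k$ has
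\[
\Omega\big(A^{k+2}/(\log A)^{2k+2}\big)
\]
gates.
\end{theorem}

Hence, for $0\le\lambda<\tau_1$, the smallest monotone circuit with error $\lambda$ has size $A^{\kappa+1+o(1)}$, where $\kappa$ is the least $k$ with $\tau_k\le\lambda$.

\begin{remark}
Some restriction on the algorithm is necessary for these exact exponents. On a triangle with unit weights, $\tau_1=1$. Rounding the payoffs and using fast matrix multiplication gives any fixed positive loss in time $O(A^{2.4})$ \cite{williams}. That computation is neither symmetric nor monotone.
\end{remark}

\section{Conclusion}

We showed that the deletion cost $\tau_k$ is the exact worst-case price of observing at most $k$ agents, both at local optima and under independent training. It is also the limit of symmetric and of monotone computation with cost exponent below $k+2$.

The results have three limitations. The locally optimal policies in our lower bound are stochastic, and we do not show that they attract noisy learning dynamics. The circuit bounds need action sets that are very large compared with the network. Finally, the price with the full critic is determined only within the factors of Theorem~\ref{thm:full}. Whether deterministic local optima can always lose $\tau_k$, and how the trade-off changes with two actions per agent, remain open.

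\begin{thebibliography}{99}\small
\bibitem{bertsekas} D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. \emph{IEEE/CAA J. Autom. Sinica}, 8(2), 2021.
\bibitem{chen} D. Chen and Q. Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. \emph{ICML}, 2023.
\bibitem{fu} W. Fu, C. Yu, Z. Xu, J. Yang, and Y. Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. \emph{ICML}, 2022.
\bibitem{ding} J. Ding, J. Tang, and G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. arXiv:2506.00797, 2025.
\bibitem{lauritzen} S. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. \emph{Management Sci.}, 47(9), 2001.
\bibitem{gupta} N. Gupta, J. Z. Hare, J. Milzman, R. Kannan, and V. Prasanna. Action-graph policies: Learning action co-dependencies in multi-agent reinforcement learning. arXiv:2602.17009, 2026.
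\bibitem{nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.}, 54(2), 1951.
\bibitem{crawford} V. Crawford and H. Haller. Learning how to cooperate: Optimal play in repeated coordination games. \emph{Econometrica}, 58(3), 1990.
\bibitem{hu} H. Hu, A. Lerer, A. Peysakhovich, and J. Foerster. ``Other-play'' for zero-shot coordination. \emph{ICML}, 2020.
\bibitem{guestrin} C. Guestrin, M. Lagoudakis, and R. Parr. Coordinated reinforcement learning. \emph{ICML}, 2002.
\bibitem{bohmer} W. B\"ohmer, V. Kurin, and S. Whiteson. Deep coordination graphs. \emph{ICML}, 2020.
\bibitem{bertele} U. Bertel\`e and F. Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.
\bibitem{rogers} A. Rogers, A. Farinelli, R. Stranders, and N. Jennings. Bounded approximate decentralised coordination via the max-sum algorithm. \emph{Artif. Intell.}, 175(2), 2011.
\bibitem{yang} Q. Yang et al. Self-organized polynomial-time coordination graphs. \emph{ICML}, 2022. arXiv:2112.03547.
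\bibitem{baker} B. Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41(1), 1994.
\bibitem{rwz} M. Romero, M. Wrochna, and S. \v{Z}ivn\'y. Pliability and approximating Max-CSPs. \emph{J. ACM}, 2023. arXiv:1911.03204.
\bibitem{dvorak} Z. Dvo\v{r}\'ak. Sublinear separators, fragility and subexponential expansion. \emph{European J. Combin.}, 52, 2016.
\bibitem{grohe} M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM}, 54(1), 2007.
\bibitem{marx} D. Marx. Can you beat treewidth? \emph{Theory Comput.}, 6, 2010.
\bibitem{molter} H. Molter. Running-time lower bounds under $\mathrm{FPT}\ne\mathrm{W}[1]$. arXiv:2611.26080, 2026.
\bibitem{komarath} B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. \emph{ICALP}, 2022.
\bibitem{jukna} S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. \emph{SIAM J. Comput.}, 49(1), 2020.
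\bibitem{ad} A. Atserias and A. Dawar. Definable inapproximability: New challenges for Duplicator. \emph{J. Logic Comput.}, 29(8), 2019.
\bibitem{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4), 1992.
\bibitem{abd} A. Atserias, A. Bulatov, and V. Dalmau. On the power of $k$-consistency. \emph{ICALP}, 2007.
\bibitem{anderson} M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. \emph{Theory Comput. Syst.}, 60(3), 2017.
\bibitem{dw} A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. \emph{ICALP}, 2020.
\bibitem{razborov} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 281(4), 1985.
\bibitem{alon} N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica}, 7(1), 1987.
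\bibitem{pudlak} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symb. Logic}, 62(3), 1997.
\bibitem{ggks} A. Garg, M. G\"o\"os, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. \emph{STOC}, 2018.
\bibitem{williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.}, 348, 2005.
\bibitem{ds} Z. Dvo\v{r}\'ak and J.-S. Sereni. On fractional fragility rates of graph classes. \emph{Electron. J. Combin.}, 27(4):P4.9, 2020.
\bibitem{st} P. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B}, 58(1), 1993.
\bibitem{dm} J. Dixon and B. Mortimer. \emph{Permutation Groups}. Springer, 1996.
\bibitem{er} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.
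\end{thebibliography}

\appendix

\section{Notations in Appendix}

\begin{itemize}
\item An ADG \emph{covers} an edge $ij$ if $i\in N_d(j)$ or $j\in N_d(i)$.
\item An ADG is \emph{nested} along a rooted forest on $\cN$ if roots have no in-neighbors and $N_d(j)\subseteq N_d[i]$ whenever $j$ is a child of $i$. The elimination ADG of $H$ is nested and covers every edge of $H$.
\item $T_i$ is the subtree rooted at $i$, and $i^{\uparrow}$ is the set of ancestors of $i$. Both contain $i$.
\item The \emph{ancestor ADG} of a rooted forest has $N_d[i]=i^\uparrow$ for all $i$.
\item The \emph{oscillation} of a function is its maximum minus its minimum.
\item For $u<v$, a \emph{back path} from $v$ to $u$ is a path whose interior vertices all exceed $v$.
\end{itemize}

\section{Proof of the Loss Guarantee}\label{app:price}

We need four lemmas. The first gives the upper bounds, and the other three give the lower bound.

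\begin{lemma}\label{lem:upper}
Let $f(a)=\sum_if_i(a_i)+\sum_{ij\in E}f_{ij}(a_i,a_j)$ with $0\le f_e\le w_e$. Let $G_d$ be nested with in-degree at most $k$, and let $F\subseteq E$ be the set of edges that it does not cover. Suppose that every $\pi_i(\cdot|c)$ is supported on maximizers of $b\mapsto\mE_\pi[f\mid\Do(a_{N_d(i)}=c,a_i=b)]$. Then
\[
\max f-\mE_\pi f\le(4k+3)\,w(F).
\]
For an ancestor ADG, the factor $4k+3$ can be replaced by $3$.
\end{lemma}
\begin{proof}
Add a dummy root with one action, so that the forest becomes a tree. By nestedness, all in-neighbors of an agent are its ancestors, and all in-neighbors of members of $T_i$ lie in $T_i\cup N_d(i)$. Thus, once $a_{N_d(i)}$ is forced, the actions inside $T_i$ are independent of those outside and do not influence them.

For a context $c$ of $i$ and a joint action $x$ of $T_i$, let $J_i(c,x)$ be the expected sum of the terms of $f$ that involve a member of $T_i$, under $\Do(a_{N_d(i)}=c,\,a_{T_i}=x)$. The objective of agent $i$ in context $c$ equals $\mE_\pi[J_i(c,a_{T_i})\mid\Do(c,b)]$ up to a constant. Define
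\[
L_i=\max_c\Big(\max_xJ_i(c,x)-\mE_\pi[J_i(c,a_{T_i})\mid\Do(c)]\Big),
\]
\[
D_i(c,x)=J_i(c,x)-\sum_{j\text{ child of }i}J_j\big((c,x_i)_{N_d(j)},x_{T_j}\big).
\]
Let $o_i$ be the largest oscillation of $D_i$ when $c$ and $x_i$ are held fixed. If $x^*$ maximizes $J_i(c,\cdot)$, the hypothesis on $\pi_i$ gives
\[
\mE_\pi[J_i\mid\Do(c)]\ \ge\ \mE_\pi[J_i\mid\Do(c,x_i^*)]\ \ge\ J_i(c,x^*)-\sum_{j\text{ child of }i}L_j-o_i .
\]
Hence $L_i\le o_i+\sum_jL_j$. At the root $J_i=f$, so $\max f-\mE_\pi f\le\sum_io_i$. We bound the contribution of each term of $f$ to this sum.

A term $f_v$, or a term $f_{uv}$ with $u\in N_d(v)$, appears in $J_i$ exactly when $v\in T_i$, and then all its arguments are forced. It cancels in $D_i$ unless $i=v$, where it depends only on $(c,x_i)$. It contributes nothing.

Now let $e=uv\in F$, and let $z$ be the lowest common ancestor of $u$ and $v$. The term $f_e$ cancels in $D_i$ for $i$ above $z$. Its part in $D_z$ is one quantity in $[0,w_e]$ minus at most two such quantities, so it contributes at most $3w_e$ to $o_z$.

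Next let $i\ne z$ lie on the tree path from $z$ to $v$. If $i=v$, the part of $f_e$ in $D_i$ depends only on $(c,x_i)$. Otherwise, let $j$ be the next vertex of the path. The part of $f_e$ in $D_i$ is the difference of two expectations of $f_e(a_u,x_v)$, one with $N_d(i)$ forced and one with $N_d(j)$ forced. The law of $a_u$ depends only on the forced agents in $u^\uparrow$. Since $i\notin u^\uparrow$,
\[
N_d(j)\cap u^\uparrow\subseteq N_d(i)\cap u^\uparrow .
\]
If equality holds, the difference is zero. Otherwise its oscillation is at most $2w_e$. The inclusion is strict at most $k$ times along the path, and never for an ancestor ADG. The same applies to the path from $z$ to $u$, and $f_e$ appears in no other $D_i$. The total is at most $(3+4k)w_e$, or $3w_e$ for an ancestor ADG.
\end{proof}

{\bfseries The key game.}
Fix integers $R,M\ge2$. Let $\cU$ be the family of sets of at most $R$ agents that are connected in $G_c$. Let $L$ be the largest number of these sets that contain one agent. An action of agent $i$ consists of a key $a_i^U\in\mZ_M$ for every $U\in\cU$ containing $i$. The edge $ij$ pays $w_{ij}$ if $a_i^U=a_j^U$ for every $U$ containing both endpoints, and it pays $0$ otherwise. Setting all keys to zero shows that $\opt(r)=W$.

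A vector $g\in\mZ_M^{\cU}$ acts by adding $g^U$ to every $U$-key. This preserves every edge payoff. Call a policy \emph{equivariant} if $\pi_i(b+g\,|\,c+g)=\pi_i(b\,|\,c)$ for all $i,b,c,g$.

\begin{lemma}\label{lem:nash}
In the key game, every design has an equivariant locally optimal policy.
\end{lemma}
\begin{proof}
We follow Nash \cite{nash}. The equivariant families $(\pi_i)_{i\in\cN}$ form a compact convex set, which contains the uniform policy. Let $u_{i,c}(b)$ be the expected payoff of the edges of $H$ under $\Do(a_{N_d(i)}=c,a_i=b)$, and let $\bar u_{i,c}$ be its mean under $\pi_i(\cdot|c)$. Put $\delta_{i,c}(b)=\max\{0,u_{i,c}(b)-\bar u_{i,c}\}$ and
\[
\pi_i'(b|c)=\frac{\pi_i(b|c)+\delta_{i,c}(b)}{1+\sum_{b'}\delta_{i,c}(b')}.
\]
The map $\pi\mapsto\pi'$ is continuous. It preserves equivariance, because $u_{i,c+g}(b+g)=u_{i,c}(b)$ for equivariant $\pi$. By Brouwer's theorem it has a fixed point. Some $b$ in the support of $\pi_i(\cdot|c)$ has $\delta_{i,c}(b)=0$, so at a fixed point $\sum_{b'}\delta_{i,c}(b')=0$. This is local optimality.
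\end{proof}

\begin{lemma}\label{lem:freeze}
Let $Z$ be a graph on $\cN$ of maximum degree at most $D$, where $D\ge1$, and let $m\ge1$ be an integer. Suppose that each $v$ reaches at most $k$ agents by back paths with at most $Dm+1$ vertices. Then one can delete at most $kDn/m$ edges so that every component has at most $Dm$ vertices.
\end{lemma}
\begin{proof}
For $v=n,\dots,1$, let $C_v$ be the component of $v$ in the current graph induced on $\{v,\dots,n\}$. If $|C_v|\ge m$, delete all edges from $C_v$ to $\{1,\dots,v-1\}$. This detaches $C_v$ from the rest of the graph, so it happens at most $n/m$ times.

Each $C_v$ consists of $v$ and at most $D$ components that were not detached. Hence $|C_v|\le1+D(m-1)\le Dm$. Every neighbor $u<v$ of $C_v$ is reached from $v$ by a back path with at most $Dm+1$ vertices, so each step deletes at most $kD$ edges. Finally, every component of the resulting graph equals $C_v$ for its smallest vertex $v$.
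\end{proof}

\begin{lemma}\label{lem:key}
Let $\pi$ be an equivariant policy in the key game whose ADG has in-degree at most $k$.
\begin{enumerate}
\item[(i)] If $R\ge n$, then $\Loss(\pi)\ge\tau_k-WL/M$.
\item[(ii)] If $G_c$ has maximum degree $D$, all weights are at most $1$ and $R=Dm+1$, then $\Loss(\pi)\ge\tau_k-WL/M-kDn/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the agents by a topological sort of the ADG. Draw $a\sim\pi$, and let $Z$ be the set of edges that pay.

Call $U\in\cU$ \emph{split} if some $v\in U$ other than $\min U$ has no in-neighbor in $U$. Shifting only the $U$-keys fixes every context of such a $v$. By equivariance, $a_v^U$ is uniform conditionally on $a_1,\dots,a_{v-1}$. It therefore equals $a^U_{\min U}$ with probability $1/M$. If $U$ is connected in $Z$, all its members have the same $U$-key. So a split set is connected in $Z$ with probability at most $1/M$.

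Obtain $Z'$ from $Z$ by deleting all edges inside split sets that are connected in $Z$. Each edge lies in at most $L$ sets, so
\begin{equation}\label{eq:collision}
\mE\,w(Z)\le\mE\,w(Z')+WL/M .
\end{equation}
Suppose that $Z'$ has a back path from $v$ to $u$ with at most $R$ vertices. Its vertex set $U$ is connected in $Z$ and its edges were not deleted, so $U$ is not split. The only member of $U$ below $v$ is $u$. Hence
\begin{equation}\label{eq:back}
u\in N_d(v)\quad\text{for every back path of $Z'$ from $v$ to $u$ with at most $R$ vertices.}
\end{equation}

If $R\ge n$, then \eqref{eq:back} gives $B_{Z'}(v)\subseteq N_d(v)$ for every $v$. Thus $\tw(Z')\le k$ and $w(Z')\le W-\tau_k$. Together with \eqref{eq:collision}, this proves (i).

For (ii), by \eqref{eq:back} we may apply Lemma~\ref{lem:freeze} to $Z'$. In the resulting graph $Z''$, every path has fewer than $R$ vertices, so \eqref{eq:back} gives $\tw(Z'')\le k$. Hence $w(Z')\le W-\tau_k+kDn/m$.
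\end{proof}

{\bfseries Proof of Theorem~\ref{thm:price}}

By monotonicity of $T$, for any $\lambda\ge0$,
\begin{equation}\label{eq:residual}
TV^\pi\le V^\pi+\lambda\quad\Longrightarrow\quad V^*\le V^\pi+\frac{\lambda}{1-\gamma}\quad\Longrightarrow\quad\Loss(\pi)\le\lambda .
\end{equation}

{\bfseries Upper bound:} Let $H$ attain $\tau_k$, let $G_d$ be its elimination ADG, and let $\pi$ be locally optimal for $(G_d,H)$. Lemma~\ref{lem:upper} applies to $f=Q^\pi_H(s,\cdot)$ with $F=\emptyset$. Since $Q_H^\pi\le Q^\pi\le Q_H^\pi+\tau_k$,
\[
TV^\pi(s)\le\max_aQ^\pi_H(s,a)+\tau_k=\mE_\pi Q^\pi_H(s,a)+\tau_k\le V^\pi(s)+\tau_k .
\]
Now apply \eqref{eq:residual}.

{\bfseries Lower bound:} Take the key game with $R\ge n$ and $M\ge WL/(\varepsilon n)$. It does not depend on the design. By Lemmas~\ref{lem:nash} and~\ref{lem:key}(i), every design of in-degree at most $k$ has a locally optimal policy with loss at least $\tau_k-\varepsilon n$. Letting $\varepsilon\to0$ gives $\Price(G_d,H)\ge\tau_k$.

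In the bounded-degree case, take $m=\lceil2kD/\varepsilon\rceil+1$, $R=Dm+1$ and $M=\lceil DL/\varepsilon\rceil+1$. Since $W\le Dn/2$, Lemma~\ref{lem:key}(ii) gives the same loss. Here $L$ is bounded in terms of $D$ and $R$, and each agent has at most $M^L$ actions. \qed

\medskip
{\bfseries Proof of Theorem~\ref{thm:full}}

Theorem~\ref{thm:price} gives $p_k\ge\tau_k$. Let $H$ attain $\tau_k$. Its elimination ADG leaves edges of weight at most $\tau_k$ uncovered. Lemma~\ref{lem:upper} with $f=Q^\pi(s,\cdot)$, followed by \eqref{eq:residual}, gives $p_k\le(4k+3)\tau_k$.

For the last claim we use a theorem of Dvo\v{r}\'ak and Sereni \cite{ds}. For every $k$ and $\eta>0$ there is a $d$ such that each graph $H$ of treewidth at most $k$ has a random vertex set $X$ with two properties: every vertex lies in $X$ with probability at most $\eta$, and $H-X$ always has treedepth at most $d$. The latter means that some rooted forest with at most $d$ levels makes every edge of $H-X$ an ancestor--descendant pair.

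Take $\eta=\varepsilon/6$, and fix an outcome in which the edges meeting $X$ have weight at most $\varepsilon W/3$. Add the members of $X$ to the forest as isolated roots. Its ancestor ADG has in-degree less than $d$ and leaves weight at most $\tau_k+\varepsilon W/3$ uncovered. Lemma~\ref{lem:upper} and \eqref{eq:residual} give $p_d\le3\tau_k+\varepsilon W$. \qed

\medskip
{\bfseries Proof of Corollary~\ref{cor:cross}}

Under independent training, the joint action has the law of the policy $\bar\pi$ whose components are the mean outputs of the solver. In the key game, each shift $g$ is a renaming that leaves the tables unchanged. So $\bar\pi$ is equivariant, and Lemma~\ref{lem:key}(i) with $M\to\infty$ gives the lower bound.

For the upper bound, let $H$ attain $\tau_k$ and compute the tables $m_i$ of Algorithm~\ref{alg:pi} for the payoffs on $H$. Let each agent choose uniformly among its maximizers. This solver is label-free, and every joint action it produces maximizes the payoff on $H$. \qed

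\section{Proof of Convergence}\label{app:conv}

{\bfseries Proof of Theorem~\ref{thm:conv}}

Put $\lambda=w(\cE_c\setminus H)$ and $V_t=V^{\pi^t}$. By induction from the leaves, $m_i(c)$ is the maximum, over the actions of $T_i$, of the sum of the terms of $Q_H^{\pi^t}(s,\cdot)$ that involve $T_i$. Hence $\hat\pi(s)$ maximizes $Q_H^{\pi^t}(s,\cdot)$, and $Q^{\pi^t}(s,\hat\pi(s))\ge TV_t(s)-\lambda$.

Let $T_\pi$ be the evaluation operator of $\pi$. The acceptance rule gives $T_{\pi^{t+1}}V_t\ge\max\{V_t,TV_t-\lambda\}$. From $T_{\pi^{t+1}}V_t\ge V_t$ and monotonicity we get $V_{t+1}\ge T_{\pi^{t+1}}V_t\ge TV_t-\lambda$. As $T$ is a $\gamma$-contraction,
\[
\Loss(\pi^{t+1})\le\gamma\Loss(\pi^t)+(1-\gamma)\lambda,
\]
and the bound follows by induction. For the operation count, each agent has at most $A^{k+1}$ pairs $(c,b)$ and at most $k$ earlier neighbors in $H$, and there are fewer than $n$ children in total. \qed

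\section{A Locally Consistent System That Loses $\tau_k$}

Both circuit bounds use one system of linear constraints. Each of its factors is the parity system of \cite{cfi,abd}. We take one factor for every obstruction to treewidth $k$.

\begin{lemma}\label{lem:parity}
For every $G_c$ and $k\ge1$ there are $\mF_2$-vector spaces $\Sigma_i$ of a common finite size $q$ and, for each edge $e=ij$, a linear map $\partial_e$ on $\Sigma_i\times\Sigma_j$ and a vector $b_e$, with the following properties. Say that $z$ \emph{satisfies} $e$ if $\partial_e(z_i,z_j)=b_e$.
\begin{enumerate}
\item[(i)] The edges satisfied by any $z\in\prod_i\Sigma_i$ have weight at most $W-\tau_k$.
\item[(ii)] There is a nonempty family $\cZ$ of assignments to sets of at most $k+1$ agents that is closed under restriction. Every member satisfies all edges inside its domain. Every member defined on at most $k$ agents extends within $\cZ$ to any further agent.
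\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be a connected subgraph of $G_c$ with treewidth greater than $k$. In the factor for $K$, agent $i$ assigns a bit $z_{i,e}$ to each edge $e$ of $K$ at $i$, and these bits have even sum. One fixed edge $e=ij$ of $K$ requires $z_{i,e}+z_{j,e}=1$. The other edges of $K$ require $z_{i,e}+z_{j,e}=0$, and edges outside $K$ require nothing. Summing all bits shows that every assignment violates an odd number of edges of $K$.

Take the product of these factors over all such $K$, so that an edge is satisfied only if it is satisfied in every factor. Add unconstrained bits to make all $|\Sigma_i|$ equal. If the satisfied edges had treewidth greater than $k$, one of their components would be a graph $K$ with no violated edge. This is impossible, which proves (i).

It suffices to prove (ii) for one factor, since we can then take the product of the families. By the theorem of Seymour and Thomas \cite{st}, a graph $K$ of treewidth at least $k+1$ has a haven of order $k+2$. This is a map that assigns to each set $X$ of at most $k+1$ vertices a component $\beta(X)$ of $K-X$, with $\beta(Y)\subseteq\beta(X)$ whenever $X\subseteq Y$. Agents outside $K$ are ignored when evaluating $\beta$.

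Let $\cZ$ consist of the restrictions $z_X$, with $|X|\le k+1$, of those full assignments $z$ whose violated edges all have an endpoint in $\beta(X)$. This family contains the empty assignment and is closed under restriction. No edge inside $X$ is violated.

To extend $z_X$ to $Y=X\cup\{v\}$, choose an edge $e_0$ of $K$ with an endpoint in $\beta(Y)$. Flipping two bits $z_{i,e}$ and $z_{i,e'}$ of an agent $i\in\beta(X)$ changes the status of exactly $e$ and $e'$, and leaves $z_X$ unchanged. Since $\beta(X)$ is connected, such flips can change the status of any even set of edges of $K$ that have an endpoint in $\beta(X)$. The violated set is odd, so it can be turned into $\{e_0\}$. The new assignment restricts to a member of $\cZ$ on $Y$.
\end{proof}

\section{Proof for Symmetric Samplers}\label{app:sym}

Throughout this section, $A\ge4(k+2)$ and every orbit of wires has fewer than $\binom A{k+2}$ elements. Gates incident to no wire are constant or unused, and we ignore them. Let $\Gamma^+=\Alt(A)^n$, and let $\Gamma^+_X$ be the pointwise stabilizer of $X\subseteq\Omega$ in $\Gamma^+$. We say that $X$ \emph{supports} a gate or wire if $\Gamma_X^+$ fixes it.

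\begin{lemma}\label{lem:support}
Every gate and wire has a support of size at most $k+1$, and among such supports there is a least one, denoted by $\supp(\cdot)$. The least support of a wire contains those of its two ends.
\end{lemma}
\begin{proof}
We use the following consequence of \cite[Theorem 5.2B]{dm}. If $A>8$ and $1\le j\le A/4$, then a subgroup of $\Sym(A)$ of index less than $\binom Aj$ contains all even permutations that fix some set of fewer than $j$ points.

Let $\Lambda\le\Gamma$ be the stabilizer of the gate or wire. It has index less than $\binom A{k+2}$, since the stabilizer of a wire fixes both ends. The intersection $\Lambda_i$ of $\Lambda$ with the $i$th factor of $\Gamma$ has no larger index in that factor. So $\Lambda_i$ contains all even permutations that fix a certain set of at most $k+1$ actions of agent $i$ pointwise.

The intersection of two such sets has the same property, because the alternating groups on two overlapping sets of size at least $3$ generate the alternating group on their union. Let $X_i$ be the least such set. As $\Lambda$ normalizes $\Lambda_i$, it preserves $X_i$. Hence the index of $\Lambda$ is at least $\prod_i\binom A{|X_i|}$. If $\sum_i|X_i|\ge k+2$, this product is at least $\binom A{k+2}$, a contradiction. So $\bigcup_iX_i$ is the required least support. A support of a wire supports both its ends, which gives the last claim.
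\end{proof}

Take the system of Lemma~\ref{lem:parity} and let $q$ divide $A$. Write the actions of agent $i$ as pairs $(h,u)$, with a \emph{block} $h\in\{1,\dots,A/q\}$ and $u\in\Sigma_i$. In the game $r^0$, an edge $e$ pays $w_e$ on the actions $(h,u)$ and $(h',u')$ if $h=h'$ and $\partial_e(u,u')=b_e$. Otherwise it pays $0$. The game $r^h$ is the same, except that $b_e$ is replaced by $0$ within block $h$.

Playing $(h,0)$ everywhere shows that $\opt(r^h)=W$. By Lemma~\ref{lem:parity}(i), a joint action that avoids block $h$ earns at most $W-\tau_k$ in $r^h$.

\begin{lemma}\label{lem:indist}
Suppose that no action in block $h$ has been drawn. Then, with the same marks, the output for each $\omega$ outside block $h$ is the same on $r^h$ and on $r^0$.
\end{lemma}
\begin{proof}
Let $X\subseteq\Omega$ with $|X|\le k+1$. Call a map on $X$ \emph{safe} if it fixes all actions outside block $h$ and sends each action $(h,u)$ of agent $i$ to $(h,u+z_i)$. Here $z$ must be a member of $\cZ$ defined on the agents that have an action of $X$ in block $h$. Lemma~\ref{lem:parity}(ii) gives three properties.
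\begin{enumerate}
\item[(a)] A restriction of a safe map is safe.
\item[(b)] A safe map preserves marks, and it sends payoff entries of $r^h$ to equal entries of $r^0$. Indeed, $\partial_e(u+z_i,u'+z_j)=\partial_e(u,u')+b_e$.
\item[(c)] Given a safe map on at most $k$ actions and an agent $i$, there is a permutation $\rho$ of the actions of $i$, consistent with the map, such that adding any one pair $\omega\mapsto\rho(\omega)$ keeps it safe. To get $\rho$, extend $z$ to $i$ if necessary and translate block $h$ by $z_i$.
\end{enumerate}
We prove by induction on depth that, for every gate $g$ and every $\sigma\in\Gamma^+$ that is safe on $\supp(g)$,
\begin{equation}\label{eq:transfer}
g(r^h)=(\sigma g)(r^0).
\end{equation}

{\bfseries Base case:} The least support of an input gate is the set of actions that index it. So \eqref{eq:transfer} follows from (b).

{\bfseries Induction step:} Let $X=\supp(g)$. The group $\Gamma_X^+$ permutes the wires entering $g$. Take one of its orbits $O$ and a wire $\xi\in O$, and write $\supp(\xi)=X\cup\{\omega_1,\dots,\omega_d\}$ with distinct $\omega_j\notin X$.

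Consider the tuples $\nu=(\nu_1,\dots,\nu_d)$ of distinct actions outside $X$ in which $\nu_j$ belongs to the same agent as $\omega_j$. The group $\Gamma_X^+$ is transitive on these tuples. Put $\xi_\nu=\theta\xi$ for any $\theta\in\Gamma_X^+$ that takes $(\omega_1,\dots,\omega_d)$ to $\nu$. This is well defined, and each wire of $O$ arises from the same number of tuples.

Applying (c) $d$ times gives a bijection $\nu\mapsto\nu'$ onto the corresponding tuples outside $\sigma X$, such that $\sigma|_X$ together with $\nu\mapsto\nu'$ is safe. For each $\nu$, extend this safe map to some $\sigma_\nu\in\Gamma^+$. The tail of $\xi_\nu$ has its least support in $X\cup\{\nu_1,\dots,\nu_d\}$. By (a) and the induction hypothesis, the value of $\xi_\nu$ on $r^h$ equals the value on $r^0$ of
\[
\sigma_\nu\,\xi_\nu=\sigma\,\xi_{\sigma^{-1}\nu'} .
\]
The map $\nu\mapsto\sigma^{-1}\nu'$ permutes the tuples. Thus $O$ on $r^h$ and $\sigma O$ on $r^0$ carry the same multiset of values, and all these wires have the same label. Combining the orbits proves \eqref{eq:transfer}.

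The output for $\omega$ is supported by $\{\omega\}$. If $\omega$ is outside block $h$, the identity is safe on this set, and the lemma follows.
\end{proof}

{\bfseries Proof of Theorem~\ref{thm:sym}}

For the upper bound, let $H$ attain $\tau_k$. Computing the tables $m_i$ of Algorithm~\ref{alg:pi} is a symmetric circuit with $O(A^{k+1})$ wires. In round $i$, a gate for each $(c,b)$ tests whether all actions in $c$ have been drawn and $b$ attains $m_i(c)$. Summing over $c$ and normalizing gives the distribution of the action of agent $i$. The result maximizes the payoff on $H$, so it loses at most $\tau_k$.

For the lower bound, a run on $r^0$ draws from at most $t$ of the $A/q$ blocks. Some block $h$ is therefore avoided with probability at least $1-qt/A$. By Lemma~\ref{lem:indist}, each sequence of draws that avoids block $h$ has the same probability on $r^h$ as on $r^0$. After any such sequence, the loss on $r^h$ is at least $\tau_k$. \qed

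\section{Proof for Monotone Circuits}\label{app:mono}

We use the system of Lemma~\ref{lem:parity} to define two kinds of random tests.
\begin{itemize}
\item A \emph{positive test} is a uniformly random joint action $x$. In the game $r^x$, the edge $ij$ pays $w_{ij}$ on $(x_i,x_j)$ and $0$ elsewhere. Thus $\opt(r^x)=W$.
\item A \emph{negative test} $y$ gives each action of each agent $i$ an independent uniform color in $\Sigma_i$. In the game $r^y$, an edge $e$ pays $w_e$ if the two colors satisfy $e$, and $0$ otherwise. Thus $\opt(r^y)\le W-\tau_k$.
\end{itemize}
A \emph{pattern} is a set of at most $k+1$ actions that belong to distinct agents. The test $x$ \emph{contains} a pattern if it plays all its actions. The test $y$ \emph{contains} a pattern if its colors form a member of $\cZ$. A test that contains a pattern also contains its subsets.

By the extension property, $y$ contains any given pattern $\alpha$ with probability at least $q^{-(k+1)}$. This remains true after conditioning on any coloring of a subset of $\alpha$ that belongs to $\cZ$.

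A \emph{sketch} is a finite set of patterns, including the empty one, each with a real value. Its value on a test is the largest value of a pattern that the test contains. If a pattern occurs twice, we keep the larger value. Put
\[
p=\lceil(k+3)\,q^{k+1}\ln A\rceil,\qquad\ell=(k+2)!\,p^{k+1}.
\]

\begin{lemma}\label{lem:sketch}
For every monotone circuit $C$ with $N$ gates there is a sketch $\hat C$ such that
\[
\Pr_x[\hat C(x)<C(r^x)]\le\frac{N\ell^2}{A^{k+2}},\qquad
\Pr_y[\hat C(y)>C(r^y)]\le\frac{N(k+1)\ell^2}{A^{k+3}} .
\]
\end{lemma}
\begin{proof}
We give each node of the circuit a sketch with at most $\ell$ patterns. A constant gets the empty pattern with that value. A payoff entry of an edge $e$ gets the empty pattern with value $0$, and the pattern of its two actions with value $w_e$. These sketches are exact on positive tests. They are never too large on negative tests, because members of $\cZ$ satisfy the edges in their domains.

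Consider a gate $\phi(g_1,g_2)$ whose inputs have sketches $\hat g_1$ and $\hat g_2$.

{\bfseries Combining:} For each pattern $\alpha_1$ of $\hat g_1$ and $\alpha_2$ of $\hat g_2$, with values $v_1$ and $v_2$, include $\alpha_1\cup\alpha_2$ with value $\phi(v_1,v_2)$, provided that the union is a pattern. On every negative test, the result is at most $\phi(\hat g_1(y),\hat g_2(y))$ by monotonicity. On a positive test, it is at least $\phi(\hat g_1(x),\hat g_2(x))$ unless $x$ plays all actions of some union with at least $k+2$ elements. This has probability at most $\ell^2A^{-(k+2)}$.

{\bfseries Shrinking:} A sunflower is a family of distinct sets whose pairwise intersections all equal one set, called the core. While the sketch has a sunflower of $p+1$ patterns of equal size, replace a member of least value by the core and keep that value. The total size of the patterns decreases each time, so there are at most $(k+1)\ell^2$ replacements.

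A replacement never lowers the value on a positive test. It raises the value on $y$ only if $y$ contains the core but none of the other $p$ members. These members are disjoint outside the core, so they are contained independently once the core is colored. The probability of an increase is therefore at most $(1-q^{-(k+1)})^p\le A^{-(k+3)}$.

By the sunflower lemma \cite{er}, a family of $j$-element sets with no sunflower of $p+1$ members has at most $j!\,p^j$ sets. So at most $\sum_{j\le k+1}j!\,p^j\le\ell$ patterns remain.

Outside the exceptional events of all gates, induction and monotonicity give $\hat g(x)\ge g(r^x)$ and $\hat g(y)\le g(r^y)$ for every gate $g$. A union bound completes the proof.
\end{proof}

{\bfseries Proof of Theorem~\ref{thm:mono}}

For the upper bound, let $H$ attain $\tau_k$. The recursion for $m_i$ computes the maximum payoff on $H$ with $O(A^{k+1})$ sums and maxima. This number lies in $[\opt(r)-\tau_k,\opt(r)]$.

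For the lower bound, let $A\ge(k+1)q^{k+1}$. Suppose that $C$ has error $\lambda<\tau_k$ and $N<A^{k+2}/\ell^2$ gates. By Lemma~\ref{lem:sketch}, some positive test has $\hat C(x)\ge C(r^x)\ge W-\lambda$. So $\hat C$ has a pattern of value at least $W-\lambda$. With probability at least $q^{-(k+1)}$, a negative test contains this pattern, and then
\[
\hat C(y)\ge W-\lambda>W-\tau_k\ge C(r^y).
\]
By Lemma~\ref{lem:sketch}, this event has probability less than $(k+1)/A\le q^{-(k+1)}$, a contradiction. Hence $N\ge A^{k+2}/\ell^2$, where $\ell=O((\log A)^{k+1})$. \qed

\section{Deletion Costs of Common Networks}\label{app:examples}

{\bfseries Proof of Proposition~\ref{prop:examples}}

Let $H\subseteq\cE_c$ have treewidth at most $k$, and index the agents so that $|B_H(i)|\le k$ for all $i$. Then Lemma~\ref{lem:freeze} applies to $H$ for every $m$.

(i) Agent $i$ has at most $\min\{k,i-1\}$ earlier neighbors in $H$, so $|H|\le\binom n2-\binom{n-k}2$. Keeping all edges that meet the first $k$ agents attains this bound.

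(ii) Cutting the grid into strips of at most $k$ columns deletes at most $n/k$ edges and leaves treewidth at most $k$. For the lower bound, a set of $p$ grid vertices that occupies $x$ rows and $y$ columns spans at most $2p-x-y\le2p-2\sqrt p$ edges. Lemma~\ref{lem:freeze} with $D=4$ and $m=64k^2$ therefore gives
\[
|H|\le2n-\frac n{\sqrt m}+\frac{4kn}m=2n-\frac n{16k}.
\]
The grid has $2n-2\sqrt n$ edges, and the claim follows.

(iii) A spanning tree gives $\tau_k\le Dn/2-n+1$. If the girth exceeds $Dm$, the components left by Lemma~\ref{lem:freeze} are trees, so $|H|\le n+kDn/m$. Let $m$ tend to infinity with the girth. \qed

\end{document}
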